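# Qualitative Numerical Planning with Bounded Amounts: Exact Counting and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a qualitative numerical problem (QNP), actions increase and decrease variables by unknown amounts. Plan existence is decidable, and the usual explanation is that such variables cannot count. We ask how much can be known about the amounts before this changes. If all amounts lie between $1$ and a known bound $\rho$, however large, then the variables can count exactly. Four of them simulate any Minsky machine without error, even when an adversary chooses every amount. We then classify the semantics in which increments come from one interval and decrements from another. Plan existence is decidable precisely when neither kind of amount is bounded by a constant multiple of the other, and in that case the solutions are the ordinary QNP solutions. For closed intervals with rational endpoints, and under the usual QNP fairness assumption, the three remaining cases are $\Sigma^0_1$-complete, $\Pi^0_1$-complete and $\Pi^0_2$-complete.

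## 1. Introduction

A qualitative numerical problem (QNP) is a planning problem over boolean variables and non-negative real variables. An action specifies the direction in which it moves a number but not the distance, and a number can only be tested for being zero (Srivastava, Zilberstein, Immerman, & Geffner, 2011). QNPs serve as abstractions in generalized planning, and Bonet and Geffner (2020) proved that their plan-existence problem is EXP-complete. If every change has size exactly 1, the same syntax describes counter machines and the problem is undecidable. Bonet and Geffner attribute the difference to the inability of qualitative variables to keep counts.

There is much room between these two models. A modeler may know that a gripper takes between one and three balls, or that a pump moves between one and a thousand liters. The semantics of Bonet and Geffner already bounds the changes from below. What happens if they are also bounded from above? One might expect decidability to survive enough imprecision. With amounts in $[1,1000]$, undoing $n$ increments can take anywhere from $n/1000$ to $1000n$ decrements, and the uncertainty compounds each time a value is copied.

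We show that no finite amount of imprecision is enough. For every $\rho$, a policy can store an arbitrary integer and read it back *exactly*, under every choice of amounts in $[1,\rho]$. The integer is kept as the height of a tower of exponentials. Writing amplifies the errors, but reading contracts them by just as much.

The construction also locates the boundary of decidability. Suppose that increments come from a set $U$ and decrements from a set $D$, and let

$$\lambda=\sup\{u/d : u\in U,\ d\in D\},\qquad \mu=\sup\{d/u : u\in U,\ d\in D\}.$$

If either ratio is finite, plan existence is undecidable. If both are infinite and the sets are intervals, the solutions are those of the QNP. For closed intervals with rational endpoints, under QNP fairness, the exact complexity is as follows.

| | $\mu=\infty$ | $\mu<\infty$ |
|---|---|---|
| $\lambda=\infty$ | EXP-complete, e.g. $U=D=[1,\infty)$ | $\Sigma^0_1$-complete, e.g. $U=[1,\infty)$, $D=[1,2]$ |
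| $\lambda<\infty$ | $\Pi^0_1$-complete, e.g. $U=[1,2]$, $D=[1,\infty)$ | $\Pi^0_2$-complete, e.g. $U=D=[1,2]$ |

The boundary is also sharp when $\rho$ grows with the problem. Consider QNPs with $n$ variables, four of them numerical, and amounts in $[1,\rho]$. For $\rho\ge 5\cdot 2^n$ the bound has no effect on the solutions. For $\rho\ge 2^n/n^3$, plan existence is still undecidable.

We first recall QNPs and introduce ranges of amounts. We then present the counting construction, the reductions that use it, and the matching upper bounds. We finish with variations, the cost of counting, and related work.

## 2. Qualitative Numerical Problems

A QNP $Q=\langle F,V,I,O,G\rangle$ has boolean variables $F$ and $k=|V|\ge 1$ numerical variables. The initial situation $I$, the goal $G$, and the preconditions of the actions in $O$ are sets of literals over the atoms $p\in F$ and $X=0$ for $X\in V$. An action has propositional effects and, for each $X$, at most one of the effects $Inc(X)$ and $Dec(X)$. An action with effect $Dec(X)$ has the precondition $X>0$.

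A *state* gives values to all variables. Its *boolean state* records only the truth values of the atoms. Under a closed-world assumption, $I$ fixes the initial boolean state, and an initially positive variable may have any positive value. A *policy* $\pi$ is a partial map from boolean states to actions. Executions end at the first goal state, or at a *dead end*, where $\pi$ is undefined or inapplicable.

In an $\epsilon$-trajectory, every change has size at least $\epsilon$ or leads to zero. We call $\pi$ a *qualitative solution* if, for every $\epsilon>0$, all its maximal $\epsilon$-trajectories reach the goal. This property depends only on boolean states.

**Definition 1 (Traces).** A *trace* of $\pi$ is a finite or infinite sequence $t_0,t_1,\dots$ of boolean states that starts at the initial one, and in which $t_{i+1}$ results from applying $\pi(t_i)$ in $t_i$. Here $Inc(X)$ yields $X>0$, and $Dec(X)$ yields either $X>0$ or $X=0$. A trace is *fair* if every variable that is decremented infinitely often is also incremented infinitely often. It is *bad* if it has no goal state and either ends in a dead end or is infinite and fair.

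In these terms, the known characterization of solutions reads as follows.

**Theorem 2** (Srivastava et al., 2011; Bonet & Geffner, 2020, Theorem 15). *A policy is a qualitative solution iff it has no bad trace.*

Bonet and Geffner prove membership in EXP through controllers with memory. Memory does not affect solvability, because avoiding bad traces is a Rabin objective on a finite graph, and such objectives admit memoryless winning strategies (Klarlund, 1994).

## 3. Ranges

### 3.1 Ranges: Semantics and Solutions

We keep the syntax of QNPs and restrict the amounts.

**Definition 3 (Range).** A *range* is a pair $R=(U,D)$ of non-empty sets of positive reals. In an *$R$-trajectory*, $Inc(X)$ changes the value $x$ to $x+u$ for some $u\in U$, and $Dec(X)$ changes it to $\max(0,x-d)$ for some $d\in D$. Each occurrence of an effect has its own amount. The ratios $\lambda$ and $\mu$ of $R$ are as in the introduction.

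**Definition 4 (Solution).** A trace is *realizable* under $R$ if it is the sequence of boolean states of an $R$-trajectory. A policy *solves $Q$ under $R$* if none of its bad traces is realizable, that is, if all its maximal fair $R$-trajectories reach the goal. $\mathrm{Plan}(R)$ is the problem of deciding whether a given QNP has such a policy.

The $\epsilon$-trajectories are obtained with $U=D=[\epsilon,\infty)$. Whenever $\inf D>0$, every $R$-trajectory is fair. A qualitative solution solves $Q$ under every range, but the converse fails.

**Example.** Let $Q_m$ have one numerical variable $X$, initially positive, and the goal $X=0$. Its boolean variables force a cycle of one increment followed by $m$ decrements. Repeating the cycle forever is a bad trace, so there is no qualitative solution. Under $U=D=[1,\rho]$, however, $Q_m$ is solvable iff $m>\rho$. If $m>\rho$, each cycle lowers $X$ by at least $m-\rho$. Otherwise, increments of $\rho$ and decrements of $1$ keep $X$ positive. ∎

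Some terminology helps in realizing traces. A *stretch* of $X$ is a maximal block of consecutive positions at which $X>0$. Its *supplies* are the initial value or increment that starts it, and the later increments inside it. The stretch is *closed* if a decrement to zero ends it, and *open* otherwise. A trace is realizable iff each stretch of each variable is realizable on its own. Scaling $U$ and $D$ by a common factor does not affect realizability.

### 3.2 Ranges that Make No Difference

The example uses about $\rho$ boolean states to take advantage of the bound $\rho$. For a fixed number of numerical variables, this is necessary up to a constant factor.

**Theorem 5.** *Let $N$ be the number of non-goal boolean states in the traces of $\pi$, and let $H=(k+1)N$. Suppose that one of the following holds:*

1. *both $U$ and $D$ contain $\{t,2t,\dots,Ht\}$ for some $t>0$;*
2. *$U=(0,\infty)$;*
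3. *$D=(0,\infty)$.*

*Then $\pi$ solves $Q$ under $(U,D)$ iff it is a qualitative solution.*

*Proof.* By Theorem 2, it suffices to show that if there is a bad trace, then some bad trace is realizable. We first find a bad trace with two properties:

(a) each closed stretch has fewer than $H$ positions;

(b) each segment without an increment of $X$ has fewer than $H$ decrements of $X$.

If there is a finite bad trace, a shortest one has at most $N$ positions and will do. Otherwise, let $C$ be the set of recurring states of an infinite bad trace. For each variable incremented in $C$, pick a state of $C$ that increments it. Since $C$ is strongly connected, it has a non-empty closed walk $\gamma$ of length at most $kN$ through these states. A variable decremented on $\gamma$ is incremented in $C$ by fairness, and hence on $\gamma$.

A shortest goal-free path to $\gamma$, followed by $\gamma$ forever, is therefore a bad trace. A closed stretch cannot contain a full period, which gives (a). For (b), either $\gamma$ increments $X$ and the segment contains no full period, or $\gamma$ does not decrement $X$.

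We now realize each stretch. For a closed stretch, let $q$ count its decrements, including the last one, and let $p$ count its supplies after the first. By (a), $p+q<H$.

In case 1, scale so that $t=1$. In an open stretch, use supplies $H$ and decrements $1$. The value stays positive by (b). In a closed stretch, use $q$ for the first supply, $H$ for the last decrement, and $1$ for everything else. The value stays positive and equals $p+1\le H$ before the last decrement.

In case 2, scale so that $1\in D$, and use decrements $1$ throughout. Open stretches get supplies $H$. A closed stretch gets $q-1/2$ as its first supply and $1/(2H)$ for the others. The value stays positive and is below $1$ before the last decrement.

In case 3, scale so that $1\in U$, and use supplies $1$ throughout. Use $H$ for a decrement that closes a stretch, and $1/H$ for the others. Positivity follows from (b), and the value before a closing decrement is at most $p+1\le H$. ∎

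**Theorem 6.** *If $U$ and $D$ are intervals and $\lambda=\mu=\infty$, the solutions under $(U,D)$ are exactly the qualitative solutions.*

*Proof.* Since $\lambda=\infty$, we have $\sup U=\infty$ or $\inf D=0$. Since $\mu=\infty$, we have $\sup D=\infty$ or $\inf U=0$. If both suprema are infinite, case 1 of Theorem 5 applies with a large $t$. If both infima are zero, it applies with a small $t$. The other two combinations are cases 2 and 3. ∎

## 4. Exact Counting

### 4.1 Programs

We describe QNPs by *programs*. A program has finitely many locations, each holding $Inc(X)$, $Dec(X)$, a zero test, or **stop**. A decrement is executed only when the variable is known to be positive. Bounded information, such as a count modulo a constant, is part of the location.

To obtain a QNP, encode the location in binary with boolean variables. Use one action for each increment or decrement and two for each test, and make the stop location the goal. Exactly one action applies in each reachable non-goal state. The QNP is thus solvable under $R$ iff every maximal fair $R$-trajectory of the program stops. In Sections 4 to 6, all trajectories are fair.

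### 4.2 Push and Pop

Fix an integer $\rho\ge2$, and let $c=2^g$ be the least power of two with $c\ge 6\rho^2$. Then $g\ge5$ and $c\ge 4g$. Logarithms are to base 2.

Figure 1 shows two operations on a variable $X$, which we call a *register*. Roughly, Push exponentiates its value and Pop takes a logarithm. The scratch variables $Y$ and $Z$ are zero before and after each operation, so all registers can share them.

```
Grow(S,S'):    while S>0:  Dec(S); do Inc(S') 2ρ times
Shrink(S,S'):  while S>0:  Dec(S); in every 2ρ-th iteration, Inc(S')

Push(X):  Inc(Y)
          if X=0:  repeat 2g times:  Grow(Y,Z); Grow(Z,Y)
          else:    while X>0:  Dec(X); Grow(Y,Z); Grow(Z,Y)
          Grow(Y,X)

Pop(X):   Grow(X,Y)
          while Y>0:  Inc(X); Shrink(Y,Z); Shrink(Z,Y)     // one round
          if there were at most 5g² rounds:
              while X>0:  Dec(X)                           // clear X
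```

*Figure 1: Register operations. Each has $O(\rho\log^2\rho)$ locations.*

Grow, Shrink and Push terminate on every fair trajectory, because each of their while loops decrements a variable that it never increments. Push always leaves $X$ positive, and a Pop of a positive $X$ has at least one round.

### 4.3 Properties

A variable has *load* $p$ if, since it was last zero, it has been incremented $p$ times and never decremented. The two ratios have separate roles: $\lambda$ bounds loads from above and $\mu$ bounds them from below.

**Theorem 7.** *Let $X$ have load $p$. The following bounds hold.*

| | if $\lambda\le\rho$ | if $\mu\le\rho$ |
|---|---|---|
| load after Push, $p=0$ | $\le c^{4g+1}$ | $\ge c^4$ |
| load after Push, $p\ge1$ | $\le 2^{cp}$ | $\ge 2^{p/c}$ |
| rounds of Pop, $p\ge1$ | $\le g+\log p$ | $\ge(\log p)/c$ |

*Proof.* Let $\kappa=2\rho^2$, so that $2\kappa\le c$ and $\kappa\le2^{2\rho}$. Grow and Shrink are always called with their target at zero. A Push whose loop has $x$ iterations applies Grow $2x+1$ times, starting from load 1. If $p=0$, then $x=2g$.

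Suppose $\lambda\le\rho$. A variable of load $\ell$ has value at most $\ell\sup U\le\rho\ell\inf D$, so it reaches zero within $\rho\ell$ decrements. Hence Grow turns load $\ell$ into at most $\kappa\ell$, and Shrink turns it into at most $\ell/2$. For $p=0$, Push yields at most $\kappa^{4g+1}\le c^{4g+1}$. For $p\ge 1$ it yields at most

$$\kappa^{2\rho p+1}\le 2^{2\rho(2\rho p+1)}\le2^{cp}.$$

In Pop, $Y$ starts with load at most $\kappa p$, and each round divides the load by at least 4. If round $y$ takes place, then $4^{y-1}\le\kappa p$, and so $2^y\le2\kappa p\le cp$.

Suppose $\mu\le\rho$. A variable of load $\ell$ has value at least $\ell\inf U\ge(\ell/\rho)\sup D$, so it needs at least $\ell/\rho$ decrements to reach zero. Hence Grow yields at least $2\ell$, and Shrink yields at least $\lfloor\ell/\kappa\rfloor$. Push yields at least $2^{2x+1}$, where $x=2g$ or $x\ge p/\rho$. This gives the first two bounds. In Pop, the load of $Y$ after $y$ rounds is at least $\lfloor p/\kappa^{2y}\rfloor$. The loop can end at that point only if $p<\kappa^{2y}\le2^{cy}$. ∎

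These bounds are very loose, and the load after $n$ pushes depends enormously on the amounts. Nevertheless, the pops retrace the loads produced by the pushes, up to a factor that does not grow with $n$.

**Theorem 8 (Exact Counting).** *Let $X$ start at zero, be pushed $n\ge1$ times, and then be popped for as long as it is positive. Let $p_j$ be its load after the $j$-th Push.*

1. *If $\lambda\le\rho$, every Pop terminates and $X$ is zero after at most $n$ of them.*
2. *If $\mu\le\rho$, none of the first $n-1$ Pops leaves $X$ at zero.*
3. *If both hold, there are exactly $n$ Pops, with at most $2c(p_1+\dots+p_n)$ rounds in total.*

*Proof.* For $j\ge1$, let $q_j$ be the number of rounds of the $(n-j)$-th Pop, with $q_n=p_n$. Unless that Pop clears $X$, it leaves $X$ with load $q_j$.

For part 1, we show $q_j\le2cp_j$ by downward induction on $j$, for as long as the Pops continue. This holds for $j=n$, and Theorem 7 gives

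$$q_j\le g+\log(2cp_{j+1})\le 2g+1+cp_j\le 2cp_j .$$

If there is an $n$-th Pop, its number of rounds is at most

$$g+\log(2cp_1)\le 2g+1+g(4g+1)\le5g^2,$$

so it clears $X$.

For part 2, note that $p_j\ge c^4$ for all $j$, since $p_1\ge c^4$ and $2^{c^3}\ge c^4$. We show $q_j\ge p_j/(2c^2)$ by downward induction. This holds for $j=n$, and

$$q_j\ \ge\ \frac1c\log\frac{p_{j+1}}{2c^2}\ \ge\ \frac1c\Big(\frac{p_j}{c}-2g-1\Big)\ \ge\ \frac{p_j}{2c^2}.$$

The last step uses $p_j/(2c)\ge c^3/2\ge 2g+1$. In particular $q_j\ge c^2/2>5g^2$, so this Pop does not clear $X$ and the induction continues.

For part 3, the first $n-1$ Pops have $q_{n-1}+\dots+q_1\le 2c(p_1+\dots+p_{n-1})$ rounds. The last one has at most $5g^2\le p_n$. ∎

Theorem 8 does not cover pushes and pops that alternate freely. We therefore always empty a register before writing to it again, and use Pop only in the statement

$$\textbf{for } X:\ \mathit{body}\qquad\text{which abbreviates}\qquad \textbf{while } X>0:\ \mathrm{Pop}(X);\ \mathit{body},$$

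where the body does not mention $X$.

The *count* of a register is the number of Pushes since it was last emptied. It is zero iff the register is zero. An execution of a **for** loop is *exact* if its number of iterations equals the count on entry. By Theorem 8, a completed loop has at most that many iterations if $\lambda\le\rho$, and at least that many if $\mu\le\rho$.

## 5. First Reduction: Both Ratios Bounded

A Minsky machine has counters $c_1,\dots,c_m$ over $\mathbb N$ and a finite list of instructions. An instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. We use two standard facts (see Minsky, 1967, for the simulation of Turing machines). Halting from zero counters is $\Sigma^0_1$-complete, already for $m=2$. With $m$ unrestricted, halting for every positive initial value of $c_1$, the other counters being zero, is $\Pi^0_2$-complete.

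**Theorem 9 (Simulation).** *Given a Minsky machine $M$ and an integer $\rho\ge2$, one can compute a program with four numerical variables, all initially zero, and $O_M(\rho\log^2\rho)$ locations, with the following property. Under every range with $\lambda,\mu\le\rho$, every maximal trajectory simulates the run of $M$ from zero counters, instruction by instruction. In particular, all maximal trajectories reach the goal if $M$ halts, and none does otherwise.*

*Proof.* The variables are two registers $A,B$ and the scratch variables. Let $r_i$ be the $i$-th prime. Following Minsky, we keep the count of $A$ equal to $\prod_i r_i^{c_i}$ between instructions, with $B$ empty. The program starts with Push($A$).

To increment $c_i$, run "**for** $A$: Push($B$)" and then "**for** $B$: Push($A$) $r_i$ times".

To test and decrement $c_i$, run "**for** $A$: Push($B$)" while counting the iterations modulo $r_i$. If the remainder is zero, run a **for** loop on $B$ that pushes $A$ in every $r_i$-th iteration, and take the branch for $c_i>0$. Otherwise, run "**for** $B$: Push($A$)" and take the branch for $c_i=0$.

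A halting instruction becomes **stop**. All trajectories are fair, since $\inf D>0$. Every loop terminates and is exact by Theorem 8, so the invariant is preserved. ∎

**Theorem 10.** *If $\lambda$ and $\mu$ are finite, $\mathrm{Plan}(R)$ is $\Pi^0_2$-hard, already with five numerical variables.*

*Proof.* Take an integer $\rho\ge\max(2,\lambda,\mu)$. Add an initially positive variable $J$ to the program of Theorem 9. After the first Push($A$), insert a loop that decrements $J$ until it is zero and increments $c_1$ in each iteration. The loop is finite, and a suitable initial value of $J$ gives it any positive number of iterations. So the QNP is solvable iff $M$ halts on every positive input. ∎

The number of locations is nearly linear in $\rho$, so Theorems 5 and 9 almost meet.

**Theorem 11 (Threshold).** *Consider inputs $(Q,\rho)$, where $Q$ has $n$ variables of which four are numerical, under the range $U=D=[1,\rho]$. If $\rho\ge5\cdot2^n$, the solutions are the qualitative solutions. On inputs with $\rho\ge2^n/n^3$, plan existence is undecidable.*

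*Proof.* The first claim is Theorem 5 with $H\le5\cdot2^n$. For the second, the QNP of Theorem 9 satisfies $2^n=O_M(\rho\log^2\rho)$ and $n\ge\log\rho$. Thus $2^n/n^3=O_M(\rho/\log\rho)$. Given $M$, we can increase $\rho$ until $\rho\ge 2^n/n^3$. ∎

## 6. Second Reduction: One Ratio Bounded

Now suppose that at least one ratio is finite. Fix $u\in U$ and $d\in D$, and choose an integer $\rho\ge2$ that bounds this ratio as well as $u/d$ and $d/u$. Call a trajectory *steady* if it uses only the amounts $u$ and $d$. Steady trajectories are fair, and all their loops are exact.

On the other trajectories, loops can err in only one direction. This lets us adapt the budget arguments known for lossy counter machines (Mayr, 2003) and for machines with incrementing errors (Ouaknine & Worrell, 2006; Demri & Lazić, 2009).

### 6.1 Trials

Let $M$ be a two-counter machine. The procedure Trial uses registers $B,C_1,C_2,W,T$, of which all but $B$ start empty. It runs $M$ for one step per unit of the budget $B$, and then returns every unit to $B$.

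```
Trial:  ℓ := first instruction of M
        for B:
            if ℓ increments c_i:  Push(C_i)   else:  Push(W)
            if ℓ tests c_i and C_i>0:
                for C_i:  Push(W) in the first iteration, Push(T) in the others
                for T:    Push(C_i)
            ℓ := next instruction on the branch taken (halt is kept)
        for C_1: Push(B);   for C_2: Push(B);   for W: Push(B)
        succeed iff ℓ is halt
```

**Theorem 12.** *Let a completed Trial change the count of $B$ from $b$ to $b'$. If $\lambda\le\rho$ then $b'\le b$, and if $\mu\le\rho$ then $b'\ge b$. In either case, if $b'=b$, the Trial succeeds iff $M$ halts within $b$ steps.*

*Proof.* Each loop empties its register, and each iteration performs exactly one Push outside its nested loops. All registers but $B$ are empty at the start and at the end. So $b'-b$ is the sum, over all executed **for** loops, of the number of iterations minus the count on entry. By Theorem 8, these terms are all non-positive if $\lambda\le\rho$, and all non-negative if $\mu\le\rho$. If $b'=b$, every loop is therefore exact, and the Trial simulates $b$ steps of $M$ correctly. ∎

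### 6.2 Hardness

**Theorem 13.** *If $\lambda<\infty$, then $\mathrm{Plan}(R)$ is $\Pi^0_1$-hard.*

*Proof.* Use the following program, where only $J$ is initially positive.

```
while J>0:  Dec(J); Push(B)
repeat Trial until it fails
stop
```

Suppose $M$ halts within $h\ge1$ steps. On the steady trajectory that starts with $J=hd$, every Trial succeeds, so the program never stops.

Suppose $M$ does not halt. Every Trial terminates by Theorem 8, and the count of $B$ never increases from one Trial to the next. Unless the program stops earlier, some Trial leaves the count unchanged, and this Trial fails by Theorem 12. Hence the QNP is solvable iff $M$ does not halt. ∎

When only $\mu$ is bounded, a Pop or a **for** loop might run forever. To prevent this, give each register $X$ a *guard* variable $\hat X$, and change Figure 1 in two places:

- In Push($X$), each increment of $X$ is accompanied by $2c\rho$ increments of $\hat X$.
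- Each round of Pop($X$) begins by stopping the program if $\hat X=0$, and by decrementing $\hat X$ otherwise.

The loads of the other variables are unaffected. Moreover, a guard never stops a steady trajectory. In the notation of Theorem 8, the Pushes add $2c\rho u\sum_j p_j\ge 2cd\sum_j p_j$ to $\hat X$. By part 3 of that theorem, this is at least $d$ for each round of the Pops that follow.

**Theorem 14.** *If $\mu<\infty$, then $\mathrm{Plan}(R)$ is $\Sigma^0_1$-hard.*

*Proof.* Use guarded registers, including two new ones $K$ and $L$, with all variables initially zero.

```
repeat forever:                                        // one phase
    Push(K)
    for K:  Push(B); Push(L); Push(T)
    for T:  Push(K)
    for L:
        if Trial succeeds:  stop
        for B:  Push(T) except in the first iteration
        for T:  Push(B)
    if B>0:  stop
```

Suppose $M$ does not halt. On the steady trajectory, phase $j$ runs Trials with budgets $j,j-1,\dots,1$. They all fail, and the phase ends with $B=0$. So the program never stops.

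Suppose $M$ halts within $h\ge1$ steps, and consider an infinite fair trajectory. We claim that every phase is finite. Otherwise, some loop inside a phase has infinitely many iterations. If it is "**for** $X$" or the loop of rounds in Pop($X$), each iteration decrements $\hat X$ and none increments it. Every other while loop decrements the variable that it tests and never increments it. Both cases contradict fairness.

Phase $h$ is thus completed. No loop has too few iterations, so the count of $B$ is at least $h$ when the loop on $L$ starts in this phase. The count is zero when that loop ends, since the program does not stop.

Consider the first iteration of this loop that ends with the count of $B$ below $h$. Its Trial takes the count from some $b\ge h$ to $b'\ge b$, and the rest of the iteration leaves at least $b'-1$. Hence $b=b'=h$. By Theorem 12 the Trial succeeds and the program stops, a contradiction. So the QNP is solvable iff $M$ halts. ∎

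## 7. Upper Bounds

Theorems 10, 13 and 14 hold for arbitrary sets $U$ and $D$. Upper bounds require an effective description of them. Call a range *rational* if each of $U$ and $D$ has the form $\{x>0:\alpha\le x\le\beta\}$, where $\alpha\ge0$ is rational and $\beta$ is rational or infinite.

We use Dickson's lemma: every infinite sequence in $\mathbb N^k$ has indices $i<j$ with $x_i\le x_j$ componentwise. Two configurations below are comparable only if their non-numerical parts agree.

**Theorem 15.** *Let $R$ be rational. Then $\mathrm{Plan}(R)$ is in $\Pi^0_2$ if both ratios are finite, in $\Pi^0_1$ if only $\lambda$ is finite, and in $\Sigma^0_1$ if only $\mu$ is finite.*

*Proof.* A QNP has finitely many policies, and these classes are closed under bounded disjunction. It thus suffices to consider whether a given policy $\pi$ is a solution.

**Both ratios finite.** Both intervals are compact. For an integer $m\ge1$, let $\mathcal T_m$ be the tree of finite goal-free traces that are realizable with initial values at most $m$. Membership in $\mathcal T_m$ is a system of rational linear inequalities, and so is decidable.

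Every infinite branch of $\mathcal T_m$ is realizable. Each closed stretch lies in a realizable prefix. In an open stretch, use increments $\max U$, decrements $\min D$, and the initial value $m$ if one is needed. The resulting values dominate those in any realization of a prefix, so they stay positive. The branch is also fair, since $\min D>0$.

By König's lemma, $\pi$ is a solution iff every $\mathcal T_m$ is finite and contains no dead end. This is a $\Pi^0_2$ condition.

**Only $\lambda$ finite.** Scale so that $u=\max U$ and $d=\min D$ are integers. Since $\mu=\infty$, we have $D=[d,\infty)$ or $U=(0,u]$. Consider the following integer system. Positive variables start at arbitrary positive integers. An increment adds $u$. A decrement either sets the value to $0$, or subtracts $d$ from a value greater than $d$.

The runs of this system have exactly the realizable traces. Given an $R$-trajectory, round its initial values up and follow its trace. The integer values stay at least as large as the real ones, so every step is allowed.

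Conversely, a run is itself an $R$-trajectory if $D=[d,\infty)$. If $U=(0,u]$, use decrements $d$ and keep the open stretches as they are. For a closed stretch with $q$ decrements, take a strictly increasing 1-Lipschitz function $\varphi$ that is the identity on $[0,(q-1)d]$ and stays below $qd$. Replace each partial sum $S$ of the supplies by $\varphi(S)$. The new increments lie in $(0,u]$. An inequality $S>jd$ with $j<q$ is preserved, and the total supply is below $qd$. Hence the variable reaches zero exactly at the last decrement.

All runs are fair. A larger configuration can follow any trace that a smaller one can follow, and it stays larger. By Dickson's lemma, $\pi$ therefore fails iff some finite goal-free run reaches a dead end, or reaches a configuration at least as large as an earlier one. Failure is thus $\Sigma^0_1$.

**Only $\mu$ finite.** Scale so that $u=\min U$ and $d=\max D$ are even integers. Now $U=[u,\infty)$ or $D=(0,d]$. Consider another integer system. Positive variables start at $1$. An increment adds $u$. A decrement changes $x$ to $\max(1,x-d)$, or optionally to $0$ if $x\le d$.

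A fair trace is realizable iff it is the trace of a run. Given an $R$-trajectory, let a variable have real value $y$ and let its integer value $x$ follow the same trace. By induction, $x\le2\lceil y/2\rceil$. So $y\le d$ implies $x\le d$, and every step to zero is allowed.

For the converse, first let $D=(0,d]$. Start at $1$, and use increments $u$ and closing decrements $d$. At any other decrement, subtract $d$ if $y>d$, and otherwise move to $\min(y,1)/2$. This keeps $y\le x$ and realizes the trace.

Next let $U=[u,\infty)$, and use decrements $d$ throughout. Whenever the run changes $x$ to $\max(1,x-d)$, add the correction $\max(1,x-d)-(x-d)$ to the latest preceding supply. By fairness, each supply receives finitely many corrections. Then $y\ge x$ everywhere, with equality before each closing decrement, so the trace is realized.

In this system, a *smaller* configuration can follow any trace that a larger one can follow, and it stays smaller. Add idle steps at dead ends, and take the product with a Büchi automaton for the bad traces. Then $\pi$ is a solution iff no run of the product has infinitely many accepting steps.

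Let $E_i$ be the set of configurations from which no run has more than $i$ accepting steps. These sets are upward closed and increase with $i$, so Dickson's lemma gives $E_m=E_{m+1}$ for some $m$. A configuration outside $E_m$ then has a run with $m+2$ accepting steps. After the first of these steps, the run is still outside $E_m$. Repeating this gives infinitely many accepting steps. Hence $\pi$ is a solution iff the initial configuration lies in some $E_i$.

Finally, membership in $E_i$ is decidable. Explore the runs, and end a branch when it has $i+1$ accepting steps. Also cut a branch when its configuration is at least as large as an earlier one, with no accepting step in between. The explored tree is finite by the lemmas of Dickson and König. A shortest run with $i+1$ accepting steps is never cut, because the earlier configuration could follow the rest of that run. Being a solution is thus $\Sigma^0_1$. ∎

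Theorems 6, 10, 13, 14 and 15, together with the EXP-completeness of QNPs, give the classification.

**Theorem 16 (Classification).** *Let $U$ and $D$ be intervals. Then $\mathrm{Plan}(U,D)$ is decidable iff $\lambda=\mu=\infty$, and in that case it is EXP-complete. If the range is rational, the problem is $\Sigma^0_1$-complete when only $\mu$ is finite, $\Pi^0_1$-complete when only $\lambda$ is finite, and $\Pi^0_2$-complete when both are finite.*

## 8. Variations and the Cost of Counting

The programs in our reductions leave the agent no choice. The lower bounds therefore also hold for policies that have unbounded memory or observe the numerical values. Since Theorem 9 concerns every trajectory, undecidability also persists when the amounts in $[1,\rho]$ are random, are unknown constants, or are chosen by the planner.

When $U$ or $D$ has infimum zero, one may prefer $\epsilon$-trajectories to fairness. The decidability boundary is then the same. Indeed, $\epsilon$-trajectories are fair, and each failing trajectory built for Theorems 5, 13 and 14 uses only finitely many different amounts. For such ranges, Theorem 15 is claimed only under fairness.

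The simulation is extremely slow, since the count $n$ is represented by an $n$-fold exponential. Part of this cost is unavoidable. Declare some actions *visible*. With two registers, a program can produce a fixed non-periodic word of visible actions, such as $ab\,aab\,aaab\cdots$, whatever the amounts in $[1,\rho]$. No policy can do this in polynomial time.

**Theorem 17.** *Let $D$ contain an interval of positive length. Suppose that all maximal fair $R$-trajectories of $\pi$ produce the same infinite word $w$ of visible actions, and that $w$ is not ultimately periodic. Then some trajectory needs $2^{\Omega(n^{1/k})}$ steps to produce the first $n$ letters.*

*Proof.* Choose $u\in U$ and an interior point $d$ of $D$ with $d/u$ rational, and scale both to integers. Fix $\eta>1$ with $[d/\eta,d\eta]\subseteq D$. Consider the trajectory with amounts $u$ and $d$ whose positive variables start at $1$. The *class* of a state consists of its boolean state and the numbers $\lfloor\log_\eta x\rfloor$ for its positive values $x$. The first $t$ steps meet $O(\log^k t)$ classes. It thus suffices to show that the states after the $i$-th and $j$-th visible actions, for $i<j$, have different classes.

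Suppose their classes agree. We show that the continuation from the first state can be copied from the second. Let a variable have the values $x_0$ and $rx_0$ in these states, where $1/\eta\le r\le\eta$. Let $x_s$ be its value after $s$ steps of the continuation, of which $m_s$ decrement it. Put

$$o_s=\max(0,x_0-m_sd),\qquad y_s=x_s+(r-1)o_s .$$

Then $y_0=rx_0$. Since $0\le o_s\le x_s$, we have $y_s=0$ iff $x_s=0$. The values $y_s$ are produced by increments $u$ and decrements $d+(r-1)(o_s-o_{s+1})$. These decrements lie between $d$ and $rd$, and hence in $D$.

The copy gives a fair trajectory, which must also produce $w$. So the suffixes of $w$ after $i$ and after $j$ letters coincide, and $w$ is ultimately periodic, a contradiction. ∎

## 9. Related Work

Numerical planning with exact effects is undecidable even in restricted forms (Helmert, 2002). The closest work in planning is that of Srivastava, Zilberstein, Gupta, Abbeel, and Russell (2015), who compare plans with loops under deterministic, qualitative and Boolean non-deterministic effects. Bonet, De Giacomo, Geffner, and Rubin (2017) observe that qualitative solutions carry over to any concrete amounts that respect the fairness constraint. Srivastava (2023) gives a sound but incomplete termination test for exact effects, and separates that semantics from the qualitative one with an example like $Q_m$. Theorem 9 strengthens the known obstacle to completeness. For any $\rho$, no algorithm that always halts and is sound for unit effects can accept all the policies that terminate under every choice of amounts in $[1,\rho]$.

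Counters with one-sided errors are well studied. For lossy counter machines, it is undecidable whether some initial configuration has an infinite run (Mayr, 2003). For machines with incrementing errors, Büchi non-emptiness is $\Pi^0_1$-complete (Demri & Lazić, 2009, building on Ouaknine & Worrell, 2006). The budget arguments of Section 6 and the uses of Dickson's lemma in Section 7 follow this literature. In those models, the extreme behavior is an exact unit operation. A range need not offer one, and Theorem 8 supplies it by reducing either ratio from $\rho$ to $1$, independently of the other.

Dense-choice counter machines also use non-deterministic real amounts, and four such counters suffice for undecidability (Xie, Dang, Ibarra, & San Pietro, 2003; Bouchy, Finkel, & San Pietro, 2014). There, all counters share the amount chosen in a step, so values can be copied exactly. Our amounts are independent.

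Reliable simulations of Turing machines are known under rare random faults (Çapuni & Gács, 2021), and under small perturbations that are corrected by rounding towards integers (Graça, Campagnolo, & Buescu, 2005). In our setting, every update may be wrong by a large factor and no rounding operation is available. The transfer loop in Push is the familiar way to compute exponentials in vector addition systems (Hopcroft & Pansiot, 1979), and the insensitivity of iterated logarithms to constant factors is folklore. We are not aware of an earlier use of these ideas to obtain exact counters from imprecise ones.

## 10. Conclusions

Imprecision alone does not explain why QNPs are decidable. Variables whose changes are known only up to an arbitrary fixed factor can count exactly and run any Minsky machine. Among interval semantics, decidability requires that neither increments nor decrements be bounded in terms of the other, and this leaves only the solutions of the original QNP model.

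Two questions remain open. We do not know whether three numerical variables suffice for Theorem 9. We also do not know the true cost of exact counting, which lies between the bound of Theorem 17 and the tower of exponentials used here.
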